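# Learning Mixtures of Gaussian Quantum States Without an Energy Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tomography of mixtures of bosonic Gaussian states. We show that $O(kN^2\log(2kN/\alpha)/\alpha^2)$ copies suffice to learn a mixture of $k$ arbitrary $N$-mode Gaussian states to trace distance $\alpha$, and that $\Omega(kN^2/\alpha^2)$ copies are necessary. Nothing is assumed about the energy, squeezing, purity, weights or separation of the components. The learner is also agnostic: on an arbitrary state, its error is at most $\alpha$ plus five times that of the best mixture. To our knowledge, no bound that is polynomial in $k$ and $N$ and independent of the energy was previously known.

We follow the route that Aden-Ali, Ashtiani and Liaw took to privately learn mixtures of unbounded Gaussian distributions: list-decode the components, then select a hypothesis in a stable way. A quantum learner cannot simply run a decoder on many subsets of its data, because measurements consume the data. We therefore represent the list by a family of operators, and select from it without ever writing it down.

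## 1 Introduction

*Quantum state tomography* asks for a classical description of an unknown state, given independent copies of it. For bosonic systems, such as modes of light, the Hilbert space is infinite-dimensional and the task is impossible without assumptions. Even under an energy bound, the number of copies needed is exponential in the number of modes $N$ [MMB+25].

Much attention has therefore gone to *Gaussian states*, the quantum counterparts of Gaussian distributions. The first bounds for this class were polynomial in the energy $E$ [MMB+25]. The dependence was later reduced to factors of $\log\log E$ [BMEM25, CMF+26]. Recently, Chen et al. [CFG+26] removed it altogether: one Gaussian state can be learned from $\Theta(N^2/\alpha^2)$ copies, whatever its energy. A main question in the area is how far efficient learning extends to non-Gaussian states [Mel26].

Mixtures of Gaussian states are a basic test case. They describe any source that switches at random among several Gaussian preparations. Classically, mixtures of $k$ unrestricted Gaussians in $N$ dimensions have sample complexity $\widetilde\Theta(kN^2/\alpha^2)$ [ABH+20]. One cannot obtain a quantum learner by feeding heterodyne outcomes to a classical one, since nearly orthogonal squeezed states can have almost identical heterodyne statistics. The method of [CFG+26] does not directly apply either, since it rests on a rotation symmetry among copies that mixtures lack. The following problem thus remains: how many copies are needed to learn a mixture of $k$ arbitrary Gaussian states?

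### 1.1 Main Results

We answer this question up to one logarithmic factor. Write $d$ for trace distance, and $\mathrm{OPT}$ for the infimum of $d(\rho,\sigma)$ over all mixtures $\sigma$ of $k$ Gaussian states.

**Theorem 1.1.** *Let $k,N\ge1$ and $\alpha\in(0,1)$. There is a measurement on*
$$O\left(\frac{kN^2\log(2kN/\alpha)}{\alpha^2}\right)$$
*copies of an arbitrary $N$-mode state $\rho$ that outputs a mixture $\widehat\sigma$ of at most $k$ Gaussian states. With probability at least $9/10$, it satisfies $d(\rho,\widehat\sigma)\le5\,\mathrm{OPT}+\alpha$.*

**Theorem 1.2.** *Let $\alpha\le10^{-4}$. Learning every mixture of $k$ Gaussian states on $N$ modes to trace distance $\alpha$, with probability $9/10$, requires $\Omega(kN^2/\alpha^2)$ copies.*

The upper bound is our main contribution, and its proof is completed in Section 5. The lower bound, proved in Appendix B, transfers a classical construction.

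**Comparison with existing approaches.** Known results give two weaker bounds for mixtures.

- Under an energy bound $E$ the class has a finite cover, so quantum hypothesis selection [BO21] applies. The cost grows with $\log E$, and without an energy bound there is no finite cover.
- One can run the learner of [CFG+26] on disjoint blocks of copies, hoping that each component fills some block by itself. This is independent of the energy but uses $(k/\alpha)^{O(N^2/\alpha^2)}$ copies.

### 1.2 Techniques

Aden-Ali, Ashtiani and Liaw [AAL21] faced the same lack of finite covers when learning Gaussian mixtures under differential privacy. They viewed a mixture as a heavily corrupted version of each of its components. They list-decoded the components over infinitely many bins, formed all mixtures of the candidates, and applied private hypothesis selection, which pays only for the logarithm of the list size. Differential privacy is closely related to gentle measurement [AR19], which suggests using the same plan here. We need three ingredients.

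**Implicit lists.** We replace a list of size $L$ by positive operators $A_\theta$, one for each of infinitely many hypotheses, with $\sum_\theta A_\theta\preceq LI$. We build them by *adding* the operators of a decoder over all small subsets of the copies. This is an operator version of the subset enumeration used with compression schemes [ABH+20].

**Selection from an implicit list.** We show that the cost of selection is governed by $\log L$, regardless of the number of hypotheses. Our measurement imitates the exponential mechanism [MT07] with a minimum-distance score [Yat85]. We bound the damage it does to each copy by counting excitations. That device is due to Pickl [Pic11] and was brought to quantum data analysis by Chen, O'Donnell, Pelecanos and Wright [COPW26].

**Small test families.** Each hypothesis must be compared with infinitely many alternatives. For Gaussian mixtures we show that $\exp(\widetilde O(kN^2))$ fixed tests are enough.

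### 1.3 Open Problems

We do not know whether the logarithm in Theorem 1.1 is needed, or what the best agnostic factor is. Our measurement acts jointly on all copies, and we make no claim about computational efficiency. It would also be interesting to treat superpositions of $k$ Gaussian states with unrestricted coefficients.

### 1.4 Additional Related Work

The role of energy in learning one Gaussian state is also studied in [CGYZ26, Rub26]. Arulandu et al. [ACC+26] initiated agnostic tomography of a single bosonic Gaussian state. Dimension-free shadow tomography for finitely many observables appears in [JHL26]. Our selection measurement is related to the blended measurements of [BB24]. Classically, [AAL21] was extended to general Gaussian mixtures in [AAL24, AMN24].

## 2 Preliminaries

All Hilbert spaces are separable, and infinite sums of positive operators converge strongly. An *effect* is an operator $0\preceq P\preceq I$. We use that the square root preserves the order $\preceq$ and that inversion reverses it.

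For fixed $k$ and $\gamma\in(0,1)$, a *grid vector* is a probability vector of length at most $k$ whose entries are multiples of $1/\lceil k/\gamma\rceil$. There are at most $(3k/\gamma)^k$ of each length. Every probability vector of length at most $k$ is within $\ell_1$-distance $\gamma$ of one.

### 2.1 State Learning

The trace distance is
$$d(\rho,\sigma)=\operatorname{Tr}(\rho-\sigma)_+=\max_{0\preceq P\preceq I}\operatorname{Tr}P(\rho-\sigma).$$
The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. It is multiplicative over tensor products, does not decrease under measurement, and satisfies $1-F\le d\le\sqrt{1-F^2}$. Uhlmann's theorem says that every purification of $\sigma$ has overlap $F(\rho,\sigma)$ with some purification of $\rho$, in a large enough purifying space, and that no larger overlap is possible.

We write $k\text{-mix}(\mathcal F)$ for the mixtures of at most $k$ states from a class $\mathcal F$.

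**Definition 2.1 (implicit list).** An *implicit list of size $L\ge1$* is a countable family of operators $A_\theta\succeq0$ with $\sum_\theta A_\theta\preceq LI$. For a state $\omega$ and $A\succeq0$, let
$$\operatorname{miss}(A,\omega)=\operatorname{Tr}\omega(I+A)^{-1}.$$

This quantity decreases as $A$ increases. A small value of $\operatorname{miss}(A_\theta,\omega)$ means that $\theta$ is "on the list". For example, if a classical algorithm outputs a list of length $L_0$, let $A_\theta$ be $1/\eta$ times the indicator that $\theta$ is listed. The size is then at most $L_0/\eta$, and $\operatorname{miss}$ is within $\eta$ of the probability that $\theta$ is omitted.

**Definition 2.2 (decoder).** An *$(m,\chi,\varepsilon)$-decoder* for a countable set of states $\{\sigma_z\}$, with $\chi\ge1$, is a family of effects $E_z$ on $m$ copies such that
$$\sum_zE_z\preceq\chi I\qquad\text{and}\qquad\operatorname{Tr}E_z\sigma_z^{\otimes m}\ge1-\varepsilon^m\ \text{ for all }z.$$

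**Definition 2.3 (test family).** A set $\mathcal T$ of effects is a *$\gamma$-test family for $\sigma$ against $\mathcal C$* if every $\sigma'\in\mathcal C$ has some $P\in\mathcal T$ with $\operatorname{Tr}P(\sigma'-\sigma)\ge d(\sigma',\sigma)-\gamma$.

### 2.2 Gaussian States

Let $\mathcal G$ be the class of $N$-mode Gaussian states $G(\mu,V)$, with mean $\mu\in\mathbb R^{2N}$ and covariance $V\succ0$. The vacuum has $V=I/2$. Let $\widehat R$ be the vector of quadratures. We use the following standard facts [Ser17]; for (G3), see [BBP15].

- **(G1)** For $a=(u,c)\in\mathbb R^{2N}\times\mathbb R$, measuring $f_a=u\cdot\widehat R+c$ on $G(\mu,V)$ gives the law $\mathcal N(u\cdot\mu+c,\,u^TVu)$.
- **(G2)** For $C\succeq0$, we have $\mathbb E_{x\sim\mathcal N(0,C)}\,G(\mu+x,V)=G(\mu,V+C)$.
- **(G3)** $F(G(\mu,V),G(\mu+x,V))=\exp(-x^TV^{-1}x/8)$.
- **(G4)** Heterodyne measurement of $G(\mu,V)$ gives the law $\mathcal N(\mu,V+I/2)$.

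Put $q=2N+1$ and $D=q(q+1)/2$. To $\sigma=G(\mu,V)$ we attach the positive definite $q\times q$ matrix
$$\Gamma_\sigma=\begin{pmatrix}V+\mu\mu^T&\mu\\ \mu^T&1\end{pmatrix},$$
so that $a^T\Gamma_\sigma a$ is the second moment of $f_a$. Let $\Delta(\sigma,\sigma')$ be the least $t\ge0$ with $e^{-t}\Gamma_\sigma\preceq\Gamma_{\sigma'}\preceq e^t\Gamma_\sigma$. It is unchanged when the same congruence is applied to both matrices.

## 3 Implicit List-decodability and Learning Mixtures

This section proves that mixtures from any class can be learned, provided that the class has a decoder and its mixtures have small test families. We begin with selection, turn to list-decoding, and then combine the two.

### 3.1 Selecting from an Implicit List

Let $\{A_\theta\}$ be an implicit list of size $L$. Give each $\theta$ a nonempty set $\mathcal B_\theta$ of at most $J$ self-adjoint single-copy operators of norm at most $1$. The *loss* of $\theta$ on a state $\rho$ is
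$$\ell(\theta)=\max_{B\in\mathcal B_\theta}\operatorname{Tr}B\rho.$$
Write $B_i$ for $B$ acting on copy $i$, and $H_B=\sum_{i=1}^rB_i$.

> **Algorithm 1: Implicit-Select$(\{A_\theta\},\{\mathcal B_\theta\},\gamma)$**
>
> **Input:** $\omega\otimes\rho^{\otimes r}$, where the $A_\theta$ act on the first register, $\lambda=\gamma/1000$ and $r=\lceil2\ln(40L\sqrt J)/\lambda^2\rceil$.
>
> 1. Set $Z_\theta=\sum_{B\in\mathcal B_\theta}e^{\lambda H_B}$, $\ W_\theta=A_\theta\otimes Z_\theta^{-1/2}$ and $S=\sum_\theta W_\theta$.
> 2. Measure with the effects $M_\theta=\int_0^\infty e^{-tS/2}W_\theta e^{-tS/2}\,dt$ and $I-\sum_\theta M_\theta$.
> 3. **Return** the outcome $\widehat\theta$, or an arbitrary hypothesis on the last outcome.

The operator $S$ is bounded, since $W_\theta\preceq e^{\lambda r/2}A_\theta\otimes I$. Also $\sum_\theta M_\theta=\int_0^\infty Se^{-tS}dt\preceq I$, so step 2 is a valid measurement.

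**Lemma 3.1.** *Let $\gamma\in(0,1)$ and suppose that $\operatorname{miss}(A_{\theta^*},\omega)\le1/40$. Then Algorithm 1 returns $\widehat\theta$ with $\ell(\widehat\theta)\le\ell(\theta^*)+\gamma$, with probability at least $9/10$.*

*Proof.* Let $\psi$ purify $\rho$, and let $v$ be the tensor product of a purification of $\omega$ with $\psi^{\otimes r}$. Put $\ell^*=\ell(\theta^*)$ and
$$v_t=e^{-tS/2}v,\qquad y_{\theta,t}=W_\theta^{1/2}v_t,\qquad\tau=40\sqrt J\,e^{r(\lambda\ell^*+\lambda^2)/2}.$$
Outcome $\theta$ has probability at least $p_\theta=\int_0^\tau\|y_{\theta,t}\|^2dt$, and $\sum_\theta p_\theta=1-\|v_\tau\|^2$.

Call $\theta$ *bad* if $\ell(\theta)>\ell^*+\gamma$, and let $p=\sum_{\theta\text{ bad}}p_\theta$. It suffices to show that $\|v_\tau\|^2\le1/20$ and $p\le1/20$.

**Bound on $\|v_\tau\|^2$.** For scalars $a\ge0$ and $z>0$,
$$\frac1{1+\tau az^{-1/2}}\le\frac1{1+a}+\frac{\sqrt z}{\tau}.$$
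Indeed, the first term suffices if $\sqrt z\le\tau$, and the second suffices otherwise. We have $e^{-\tau S}\preceq(I+\tau S)^{-1}\preceq(I+\tau W_{\theta^*})^{-1}$. Since $A_{\theta^*}$ and $Z_{\theta^*}$ act on different registers, it follows that
$$\|v_\tau\|^2\le\operatorname{miss}(A_{\theta^*},\omega)+\frac{(\operatorname{Tr}\rho^{\otimes r}Z_{\theta^*})^{1/2}}\tau.$$
For $B\in\mathcal B_{\theta^*}$ we have $\operatorname{Tr}\rho e^{\lambda B}\le1+\lambda\ell^*+\lambda^2$. Hence $\operatorname{Tr}\rho^{\otimes r}Z_{\theta^*}\le Je^{r(\lambda\ell^*+\lambda^2)}$, and both terms are at most $1/40$.

**Stability.** Fix $i\in[r]$. Let $\Pi$ be the projector $I-|\psi\rangle\langle\psi|$ on copy $i$ and its purifying register. We claim that
$$\sum_\theta\int_0^\tau\|\Pi y_{\theta,t}\|^2dt\le6\lambda^2.\tag{1}$$

Fix $\theta$ and $t$, and write $y=y_{\theta,t}$. The operator $Z^\circ=\sum_{B\in\mathcal B_\theta}e^{\lambda(H_B-B_i)}$ acts trivially on copy $i$, and $e^{-\lambda}Z^\circ\preceq Z_\theta\preceq e^\lambda Z^\circ$. Let $C=Z_\theta^{-1/4}(Z^\circ)^{1/4}$. Proposition A.1, applied in both orders, gives $\|C-I\|\le\lambda$ and $\|C^{-1}-I\|\le\lambda$.

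Now $W_\theta^{1/2}=C\,(A_\theta^{1/2}\otimes(Z^\circ)^{-1/4})$, and the second factor commutes with $\Pi$. So $W_\theta^{1/2}\Pi v_t=C\Pi C^{-1}y$, and
$$\begin{aligned}\operatorname{Re}\langle v_t,W_\theta\Pi v_t\rangle&=\operatorname{Re}\langle\Pi C^\dagger y,\Pi C^{-1}y\rangle\\&\ge\|\Pi y\|^2-2\lambda\|\Pi y\|\|y\|-\lambda^2\|y\|^2\\&\ge\tfrac12\|\Pi y\|^2-3\lambda^2\|y\|^2.\end{aligned}$$
Summed over $\theta$, the left side equals $-\frac d{dt}\|\Pi v_t\|^2$. Its integral over $[0,\tau]$ is nonpositive, because $\Pi v_0=0$. Since $\sum_\theta p_\theta\le1$, this proves (1).

**Accuracy.** For each $\theta$, choose $B^\theta\in\mathcal B_\theta$ attaining $\ell(\theta)$, and write $H^\theta=H_{B^\theta}$. We bound
$$\Xi=\sum_{\theta\text{ bad}}\int_0^\tau\langle y_{\theta,t},H^\theta y_{\theta,t}\rangle\,dt$$
from both sides.

The operator $X=B_i^\theta-\ell(\theta)I$ has norm at most $2$ and satisfies $(I-\Pi)X(I-\Pi)=0$. Thus $|\langle y,Xy\rangle|\le4\|\Pi y\|\|y\|$. Apply Cauchy–Schwarz and (1), then sum over $i$. As $4\sqrt6<10$, we obtain
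$$\Xi\ge r(\ell^*+\gamma)p-10\lambda r.\tag{2}$$

For the other side, $e^{\lambda H^\theta}\preceq Z_\theta$ implies $e^{\lambda H^\theta/2}\preceq Z_\theta^{1/2}$. Therefore
$$\sum_\theta\int_0^\tau\langle y_{\theta,t},e^{\lambda H^\theta/2}y_{\theta,t}\rangle\,dt\le\int_0^\tau\sum_\theta\langle v_t,A_\theta v_t\rangle\,dt\le L\tau.$$
Let $h=(2/\lambda)\ln(L\tau)$. The scalar inequality $x\le h+(2/\lambda)e^{\lambda(x-h)/2}$ now gives $\Xi\le hp+2/\lambda$. By the choice of $r$, we have $h\le r(\ell^*+2\lambda)$ and $2/\lambda\le\lambda r$. Comparing with (2) yields $(\gamma-2\lambda)p\le11\lambda$, so $p<1/20$. ∎

### 3.2 From Decoders to Implicit Lists

A decoder is only required to work on uncorrupted copies. The next lemma shows that its sum over subsets works on any state that has a little fidelity with the target. For an effect $E$ on $m$ copies and a set $T$ of $m$ positions, let $E^T$ denote $E$ acting on those positions in increasing order.

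**Lemma 3.2.** *Suppose that $\operatorname{Tr}E\sigma^{\otimes m}\ge1-\varepsilon^m$ and $F(\rho,\sigma)\ge f$. Let $s\ge0$, $\eta>0$ and $A=\eta^{-1}\sum_{T\subseteq[s],\,|T|=m}E^T$. Then*
$$\operatorname{miss}(A,\rho^{\otimes s})\le2\Pr[\mathrm{Bin}(s,f^2)<m]+2(s\varepsilon)^m+\eta.$$

*Proof.* Take purifications $\phi$ of $\rho$ and $\psi$ of $\sigma$ with overlap at least $f$, and put $\Phi=\phi^{\otimes s}$. Consider the projective measurement that asks, at every position, whether the state is $\psi$. Let $\Phi_T$ be the component of $\Phi$ in which the first $m$ positive answers occur at $T$. Let $\Phi_0$ be the component with fewer than $m$ positive answers.

These components are orthogonal, and $\|\Phi_0\|^2\le\Pr[\mathrm{Bin}(s,f^2)<m]$. Since $\Phi_T$ has the factor $\psi^{\otimes m}$ on $T$, we have $\|(I-E^T)\Phi_T\|^2\le\varepsilon^m\|\Phi_T\|^2$. Write
$$\Phi=u+\sum_TE^T\Phi_T,\qquad u=\Phi_0+\sum_T(I-E^T)\Phi_T.$$
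There are at most $s^m$ sets $T$, so Cauchy–Schwarz gives $\|u\|^2\le2\|\Phi_0\|^2+2(s\varepsilon)^m$.

Let $w=(I+A)^{-1}\Phi$ and $\beta=\operatorname{miss}(A,\rho^{\otimes s})$. Then $\beta=\langle w,\Phi\rangle=\langle w,(I+A)w\rangle$. Since $(E^T)^2\preceq E^T$, we also have $\|w\|^2+\eta^{-1}\sum_T\|E^Tw\|^2\le\beta$. Hence
$$\beta\le\|w\|\|u\|+\sum_T\|E^Tw\|\|\Phi_T\|\le\sqrt\beta\,\sqrt{\|u\|^2+\eta},$$
and so $\beta\le\|u\|^2+\eta$. ∎

### 3.3 The Reduction

Let $\{\sigma_z\}\subseteq\mathcal F$ be a countable $\gamma$-net of $\mathcal F$ in trace distance. Given $m\ge1$, set
$$n_1=\left\lceil\frac{8k(m+\ln(240k))}{\gamma^2}\right\rceil,\qquad\varepsilon=\frac1{240kn_1},\qquad\eta=\frac1{120k}.\tag{3}$$

> **Algorithm 2: Learn-State-Mixture**
>
> **Input:** copies of $\rho$, a decoder $\{E_z\}$ for the net, and a test family for each mixture.
>
> 1. Let $\theta$ range over tuples $(z_1,\dots,z_s,w)$, where $1\le s\le k$ and $w$ is a grid vector of length $s$. Put $\sigma_\theta=\sum_jw_j\sigma_{z_j}$.
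> 2. Set $A_\theta=\eta^{-s}\sum_{T_1,\dots,T_s}\prod_jE_{z_j}^{T_j}$, summing over pairwise disjoint $m$-element subsets of $[n_1]$.
> 3. Set $\mathcal B_\theta=\{P-\operatorname{Tr}(P\sigma_\theta)I\}$, where $P$ ranges over the test family of $\sigma_\theta$.
> 4. Run Implicit-Select$(\{A_\theta\},\{\mathcal B_\theta\},\gamma)$ with $\omega=\rho^{\otimes n_1}$, and **return** $\sigma_{\widehat\theta}$.

**Theorem 3.3.** *Let $\gamma\in(0,1)$. Suppose that the net has an $(m,\chi,\varepsilon)$-decoder, with $\varepsilon$ as in (3). Suppose also that every member of $k\text{-mix}(\mathcal F)$ has a $\gamma$-test family of size at most $J$ against $k\text{-mix}(\mathcal F)$. Then Algorithm 2 uses*
$$n_1+O\left(\frac{k\log\chi+km\log n_1+\log J}{\gamma^2}\right)$$
*copies. For every state $\rho$, with probability at least $9/10$,*
$$d(\rho,\sigma_{\widehat\theta})\le5\,d(\rho,k\text{-mix}(\mathcal F))+15\gamma.$$

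*Proof.* Choose $\sigma^*=\sum_{j=1}^kw_j\sigma_{z_j}$ such that $d^*=d(\rho,\sigma^*)$ is at most $d(\rho,k\text{-mix}(\mathcal F))+2\gamma$. We may assume $d^*+\gamma<1$, as otherwise the error bound is trivial. We first show that a good hypothesis is on the list.

**Claim 3.4.** *There is $\theta^*$ with $d(\rho,\sigma_{\theta^*})\le3d^*+3\gamma$ and $\operatorname{miss}(A_{\theta^*},\rho^{\otimes n_1})\le1/40$.*

*Proof.* Let $\psi_j$ purify $\sigma_{z_j}$, so that $\sum_j\sqrt{w_j}\,\psi_j\otimes|j\rangle$ purifies $\sigma^*$. By Uhlmann's theorem, some purification $\sum_j\phi_j\otimes|j\rangle$ of $\rho$ has overlap at least $1-d^*$ with it. Put
$$p_j=\|\phi_j\|^2,\qquad f_j=|\langle\psi_j,\phi_j\rangle|,\qquad\Lambda=\{j:f_j\ge\gamma/\sqrt k\}.$$
Since $\sum_jf_j^2\le\sum_jp_j=1$, Cauchy–Schwarz gives
$$1-d^*\le\sum_j\sqrt{w_j}\,f_j\le\Big(\sum_{j\in\Lambda}w_j\Big)^{1/2}+\gamma.$$
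So the weight of $\Lambda$ is positive and at least $1-2d^*-2\gamma$. Let $\theta^*$ consist of the components in $\Lambda$, with their weights renormalized and rounded to the grid. Then $d(\rho,\sigma_{\theta^*})\le d^*+(2d^*+2\gamma)+\gamma$.

For $p_j>0$, let $\rho_j$ be the reduced state of $\phi_j/\sqrt{p_j}$. Then $\rho=\sum_jp_j\rho_j$ and $F(\rho_j,\sigma_{z_j})\ge f_j/\sqrt{p_j}$. Label the $n_1$ positions independently according to $(p_j)$, and let $X_j$ be the set of positions labelled $j$. The state $\rho^{\otimes n_1}$ is the average of $\bigotimes_j\rho_j^{\otimes X_j}$ over the labelling.

Fix a labelling and put $A_j=\eta^{-1}\sum_{T\subseteq X_j,\,|T|=m}E_{z_j}^T$. These operators commute, and $A_{\theta^*}\succeq\prod_{j\in\Lambda}A_j$. For nonnegative scalars $a_j$,
$$1-\sum_j\frac1{1+a_j}\le\prod_j\frac{a_j}{1+a_j}\le1-\frac1{1+\prod_ja_j}.$$
Hence $(I+A_{\theta^*})^{-1}\preceq\sum_{j\in\Lambda}(I+A_j)^{-1}$.

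Apply Lemma 3.2 to each term and average over the labelling. The variable $\mathrm{Bin}(|X_j|,f_j^2/p_j)$ then has law $\mathrm{Bin}(n_1,f_j^2)$, so
$$\operatorname{miss}(A_{\theta^*},\rho^{\otimes n_1})\le k\left(2\Pr[\mathrm{Bin}(n_1,\gamma^2/k)<m]+2(n_1\varepsilon)^m+\eta\right).$$
By (3) and a Chernoff bound, the probability is at most $e^{-n_1\gamma^2/(8k)}\le1/(240k)$. Each of the three terms in parentheses is therefore at most $1/(120k)$. ∎

**Accuracy.** The loss of $\theta$ is the maximum of $\operatorname{Tr}P(\rho-\sigma_\theta)$ over its test family. Thus
$$d(\sigma^*,\sigma_\theta)-\gamma-d^*\le\ell(\theta)\le d(\rho,\sigma_\theta).$$
By Claim 3.4 and Lemma 3.1, $\ell(\widehat\theta)\le3d^*+4\gamma$ with probability at least $9/10$. In that event,
$$d(\rho,\sigma_{\widehat\theta})\le2d^*+\gamma+\ell(\widehat\theta)\le5d^*+5\gamma,$$
which gives the stated error.

**Sample complexity.** For fixed disjoint $T_1,\dots,T_s$, the sum of $\prod_jE_{z_j}^{T_j}$ over $z_1,\dots,z_s$ is at most $\chi^sI$. So the list has size $L\le k(3k/\gamma)^k(\chi n_1^m/\eta)^k$. This gives $\log L=O(k\log\chi+km\log n_1)$, and the bound follows from the value of $r$ in Algorithm 1. ∎

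## 4 Decoding Unbounded Gaussian States

We now construct a decoder for a net of all Gaussian states. The number of net points within $\Delta$-distance $R$ grows like $e^{O(DR)}$, while fidelity decays exponentially in $R$. With $O(D)$ copies the decay outweighs the growth.

**Lemma 4.1.** *Let $\sigma,\sigma'\in\mathcal G$ and $0<\xi\le1/4$.*

1. *If $\Delta(\sigma,\sigma')\le\xi$, then $d(\sigma,\sigma')\le3\sqrt{q\xi}$.*
2. *Let $a\in\mathbb R^q$, $K\ge1$ and $P=\mathbf 1[|f_a|>K^{1/6}]$. If $a^T\Gamma_\sigma a\le1$, then $\operatorname{Tr}P\sigma\le K^{-1/3}$. If $a^T\Gamma_\sigma a\ge K$, then $\operatorname{Tr}(I-P)\sigma\le2K^{-1/3}$.*
3. *$F(\sigma,\sigma')\le3e^{-\Delta(\sigma,\sigma')/6}$.*
4. *A $\Delta$-ball of radius $R$ contains at most $(3e^{2R}/\xi)^D$ states with pairwise $\Delta$-distances greater than $\xi$.*

*Proof.* **Part 1.** By (G3), displacing $G(\mu,V)$ by $x$ changes it by at most $\frac12\sqrt{x^TV^{-1}x}$ in trace distance. By (G2) and convexity, adding $C\succeq0$ to $V$ changes it by at most $\frac12\sqrt{\operatorname{Tr}V^{-1}C}$.

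Let $\sigma=G(\mu,V)$ and $\sigma'=G(\mu',V')$. Minimizing second moments over the constant $c$ gives $e^{-\xi}V\preceq V'\preceq e^\xi V$. Taking $a=(u,-u\cdot\mu)$ then gives
$$(u\cdot(\mu'-\mu))^2\le(e^\xi-e^{-\xi})\,u^TVu\le3\xi\,u^TVu.$$
So $(\mu'-\mu)^TV^{-1}(\mu'-\mu)\le3\xi$. The matrix $U=e^\xi V$ satisfies $0\preceq U-V\preceq3\xi V$ and $0\preceq U-V'\preceq3\xi V'$. Each of the three steps in the sequence $G(\mu,V)$, $G(\mu',V)$, $G(\mu',U)$, $G(\mu',V')$ therefore costs at most $\frac12\sqrt{3q\xi}$.

**Part 2.** The first bound is Markov's inequality. By (G1), the second follows once we show that a normal variable $Y$ with $\mathbb EY^2=1$ has $\Pr[|Y|\le t]\le2t$. We may assume that $t<1/2$ and that $Y$ is not constant. If its standard deviation is at least $1/2$, its density is below $1$ everywhere. Otherwise its mean is at distance at least $1/3$ from $[-t,t]$. A normal density at distance $x$ from its mean is at most $1/(x\sqrt{2\pi e})$, so the density is again below $1$ on $[-t,t]$.

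**Part 3.** Let $K=e^{\Delta(\sigma,\sigma')}$. Some $f_a$ has second moment $1$ in one state and $K$ in the other. Measuring the projector from Part 2 gives $F\le(1+\sqrt2)K^{-1/6}$.

**Part 4.** After a congruence, all the matrices lie between $e^{-R}I$ and $e^RI$. Any two of them differ by more than $\xi e^{-R}$ in operator norm, since otherwise their $\Delta$-distance is at most $\xi$. A volume argument in the $D$-dimensional space of symmetric matrices bounds their number by $(1+2e^{2R}/\xi)^D$. ∎

Fix $\gamma\in(0,1)$ and $\xi=\gamma^2/(9q)$. Let $\{\sigma_z\}$ be a maximal subset of $\mathcal G$ with pairwise $\Delta$-distances greater than $\xi$. By Lemma 4.1, it is countable and is a $\gamma$-net in trace distance.

**Lemma 4.2.** *Let $m=24D$. For every $\varepsilon\in(0,1)$, this net has an $(m,\chi,\varepsilon)$-decoder with $\log\chi=O(D\log(q/(\gamma\varepsilon)))$.*

*Proof.* For an integer $R\ge1$, join two net points if their $\Delta$-distance is at most $R$. By Lemma 4.1(4), greedy colouring of this graph uses at most $\chi=(3e^{2R}/\xi)^D$ colours.

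Fix $z$, and group the other points of its colour into the shells $j<\Delta\le j+1$, for $j\ge R$. By Lemma 4.1(3) and (4),
$$\sum_{z'\ne z\text{ of the same colour}}F(\sigma_z,\sigma_{z'})^m\le\sum_{j\ge R}\left(\frac{3e^{2j+2}}\xi\right)^D\left(3e^{-j/6}\right)^{24D}\le2\left(\frac{3^{25}e^{2-2R}}\xi\right)^D.$$
This is at most $\varepsilon^{m}$ for some $R=O(\log(1/(\varepsilon\xi)))$.

Apply Proposition A.2 to the states $\sigma_z^{\otimes m}$ of each colour separately. It gives effects with $\operatorname{Tr}E_z\sigma_z^{\otimes m}\ge1-\varepsilon^m$ whose sum over each colour is at most $I$. ∎

## 5 Learning Mixtures of Gaussian States

It remains to construct the test families.

**Lemma 5.1.** *Let $\gamma\in(0,1)$. Every $\sigma\in k\text{-mix}(\mathcal G)$ has a $\gamma$-test family against $k\text{-mix}(\mathcal G)$ of size at most $(kq/\gamma)^{O(kD)}$.*

A component of an alternative mixture may be close to a state that we have already described, in which case we describe it accurately too. Otherwise we only need a test that tells it apart from those states. The following claim shows that both tasks require few choices.

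**Claim 5.2.** *Let $\mathcal R$ be a nonempty set of at most $2k$ Gaussian states, and let $\gamma,\delta\in(0,1)$. Then $\mathcal G$ can be partitioned into at most $M=(kq/(\gamma\delta))^{O(D)}$ cells, each of one of two kinds.*

- *A **near** cell has a representative within trace distance $\gamma$ of all its members.*
- *A **far** cell has, for each $\nu\in\mathcal R$, a projector $P$ such that $\operatorname{Tr}P\nu\ge1-\delta$ and $\operatorname{Tr}P\sigma'\le\delta$ for all members $\sigma'$.*

*Proof.* Put $\kappa=\delta^3/32$, $K=1/(4\kappa)$, $\xi=\gamma^2/(9q)$ and $\zeta=\kappa^4\xi/4$. Note that $2K^{-1/3}=\delta$. For $\nu\in\mathcal R$ and $\sigma'\in\mathcal G$, define
$$X=\Gamma_\nu^{-1/2}\Gamma_{\sigma'}\Gamma_\nu^{-1/2},\qquad C=(I+X)^{-1}.$$

**Number of cells.** Each entry of $C$ lies in $[-1,1]$. It is a ratio of polynomials of degree at most $q$ in the $D$ entries of $\Gamma_{\sigma'}$, with positive denominator $\det(I+X)$. Compare every entry, for every $\nu$, with every multiple of $\zeta/q$ in $[-2,2]$. These comparisons are the signs of $O(kq^3/\zeta)$ polynomials of degree at most $q$. Let the cells be the resulting sign patterns. Proposition A.3 bounds their number as claimed.

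Within a cell, and for each $\nu$, the matrices $C$ differ by at most $\zeta$ in operator norm. Choose a representative of each cell, and write $X_0,C_0$ for its matrices.

**Near cells.** Suppose that $\kappa I\preceq C_0\preceq(1-\kappa^2)I$ for some $\nu$. Every member then has $\frac\kappa2I\preceq C\preceq(1-\frac{\kappa^2}2)I$, and so $X\succeq\frac{\kappa^2}2I$. Moreover,
$$\|X-X_0\|=\|C^{-1}(C_0-C)C_0^{-1}\|\le2\zeta/\kappa^2=\xi\kappa^2/2.$$
Thus the member is within $\Delta$-distance $\xi$ of the representative. By Lemma 4.1(1), the cell is near.

**Far cells.** Otherwise, each $\nu$ falls into one of two cases.

- Some unit vector $x$ has $x^TC_0x<\kappa$. Every member then has $x^TCx\le2\kappa$. Since $x^TC^{-1}x\ge1/(x^TCx)$, it follows that $x^TXx\ge K$. For $a=\Gamma_\nu^{-1/2}x$, the second moment of $f_a$ is $1$ in $\nu$ and at least $K$ in every member.
- We have $C_0\succeq\kappa I$, and some unit vector $x$ has $x^T(I-C_0)x<\kappa^2$. Every member then has $X=C^{-1}(I-C)\preceq\frac2\kappa(I-C)$, so $x^TXx\le4\kappa=1/K$. For $a=\sqrt K\,\Gamma_\nu^{-1/2}x$, the second moment of $f_a$ is $K$ in $\nu$ and at most $1$ in every member.

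In either case, the projector of Lemma 4.1(2) or its complement is as required. ∎

We also need to combine noncommuting tests. For effects $P_1,\dots,P_s$ and $\eta>0$, define the effect
$$\mathrm{OR}_\eta(P_1,\dots,P_s)=I-\Big(I+\eta^{-1}\sum_iP_i\Big)^{-1}.$$
For every $j$, it satisfies
$$P_j-\eta I\preceq\mathrm{OR}_\eta(P_1,\dots,P_s)\preceq\eta^{-1}\sum_iP_i.\tag{4}$$
The upper bound is $x/(1+x)\le x$. For the lower bound, drop all terms except $P_j$ inside the inverse, and use $\eta/(\eta+x)\le1+\eta-x$ on $[0,1]$.

*Proof of Lemma 5.1.* We construct an $11\gamma$-test family, which suffices after rescaling $\gamma$. Put $\delta=\gamma^8/(64k^6)$. For every possible $\mathcal R$, fix a partition, representatives and projectors as in Claim 5.2.

**Describing an alternative.** Given $\sigma'\in k\text{-mix}(\mathcal G)$, write it with exactly $k$ components and round its weights to the grid. Let $\mathcal R$ initially consist of the components of $\sigma$. While some unreplaced component of $\sigma'$ lies in a near cell for the current $\mathcal R$, replace it by that cell's representative and add the representative to $\mathcal R$.

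After at most $k$ steps we obtain a state $\widetilde\sigma=\sigma_{\rm near}+\sigma_{\rm far}$ with $d(\widetilde\sigma,\sigma')\le2\gamma$. The components of $\sigma_{\rm near}$ belong to the final $\mathcal R$. Those of $\sigma_{\rm far}$ lie in far cells for the final $\mathcal R$.

The *record* of $\sigma'$ consists of the number of steps, the near cells used in order, the far cells of the remaining components, and the rounded weights in the same order. It determines $\mathcal R$ and $\sigma_{\rm near}$. There are at most
$$(k+1)M^k(3k/\gamma)^k=(kq/\gamma)^{O(kD)}$$
records. We build one test for each.

**Separating the far part.** For a far cell $c$ in the record, let $Q_c$ be the $\mathrm{OR}_{\sqrt\delta}$ of its projectors over $\nu\in\mathcal R$. Put $\delta_1=2k\sqrt\delta$. By (4), $Q_c$ accepts each $\nu\in\mathcal R$ with probability at least $1-\delta_1$, and each member of $c$ with probability at most $\delta_1$.

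Let $Q$ be the $\mathrm{OR}_{\sqrt{\delta_1}}$ of the at most $k$ effects $I-Q_c$, with $Q=0$ if there are none. Since $2k\sqrt{\delta_1}=\gamma^2$, a second use of (4) gives
$$\operatorname{Tr}Q\nu\le\gamma^2\quad(\nu\in\mathcal R),\qquad\operatorname{Tr}Q\sigma_{\rm far}\ge\operatorname{Tr}\sigma_{\rm far}-\gamma^2.$$

**The test.** Let $\Pi$ project onto the positive part of $\sigma_{\rm near}-\sigma$, and set
$$P=Q+\sqrt{I-Q}\;\Pi\,\sqrt{I-Q}.$$
This is an effect, it depends only on the record, and $P\succeq Q$.

For $\nu\in\mathcal R$, the inequality $(1-\sqrt{1-x})^2\le x$ gives $\|(I-\sqrt{I-Q})\sqrt\nu\|_2\le\gamma$. Hence $|\operatorname{Tr}(P-\Pi)\nu|\le\gamma^2+2\gamma\le3\gamma$. Both $\sigma$ and $\sigma_{\rm near}$ are nonnegative combinations of states in $\mathcal R$, with total weight at most $1$. Therefore
$$\operatorname{Tr}P(\widetilde\sigma-\sigma)\ge\operatorname{Tr}(\sigma_{\rm near}-\sigma)_++\operatorname{Tr}\sigma_{\rm far}-7\gamma\ge d(\widetilde\sigma,\sigma)-7\gamma.$$
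Replacing $\widetilde\sigma$ by $\sigma'$ on both sides costs at most $4\gamma$. ∎

*Proof of Theorem 1.1.* Apply Theorem 3.3 to $\mathcal G$ with $\gamma=\alpha/15$ and $m=24D=O(N^2)$. Then $n_1=O(k(N^2+\log k)/\alpha^2)$. Lemma 4.2, with $\varepsilon$ from (3), gives $\log\chi=O(N^2\log(2kN/\alpha))$. Lemma 5.1 gives $\log J=O(kN^2\log(2kN/\alpha))$. Substituting these bounds proves the theorem. ∎

## References

- [AAL21] I. Aden-Ali, H. Ashtiani, C. Liaw. Privately learning mixtures of axis-aligned Gaussians. NeurIPS 2021.
- [AAL24] M. Afzali, H. Ashtiani, C. Liaw. Mixtures of Gaussians are privately learnable with a polynomial number of samples. ALT 2024.
- [ABH+20] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. J. ACM 67, 2020.
- [ACC+26] A. Arulandu, S. Chen, Z. Chen, J. Li, E. Ma. Finding Gaussian structure in bosonic states. arXiv:2610.06810.
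- [AMN24] H. Ashtiani, M. Majid, S. Narayanan. Sample-efficient private learning of mixtures of Gaussians. arXiv:2411.02298.
- [AR19] S. Aaronson, G. Rothblum. Gentle measurement of quantum states and differential privacy. STOC 2019.
- [BB24] A. Bene Watts, J. Bostanci. Quantum event learning and gentle random measurements. ITCS 2024.
- [BBP15] L. Banchi, S. Braunstein, S. Pirandola. Quantum fidelity for arbitrary Gaussian states. Phys. Rev. Lett. 115, 2015.
- [BK02] H. Barnum, E. Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. J. Math. Phys. 43, 2002.
- [BMEM25] L. Bittel, F. A. Mele, J. Eisert, A. A. Mele. Energy-independent tomography of Gaussian states. arXiv:2508.14979.
- [BO21] C. Bădescu, R. O'Donnell. Improved quantum data analysis. STOC 2021.
- [CFG+26] S. Chen, M. Fanizza, F. Girardi, L. Lami, F. A. Mele, M. Walter, F. Witteveen. Optimal tomography of bosonic and fermionic Gaussian states. arXiv:2607.11847.
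- [CGYZ26] S. Chen, W. Gong, Q. Ye, Z. Zhang. The log log jam in Gaussian state tomography. arXiv:2607.12983.
- [CMF+26] S. Chen, F. A. Mele, M. Fanizza, et al. What resources are needed for optimal learning of bosonic Gaussian states? arXiv:2603.18136.
- [COPW26] S. Chen, R. O'Donnell, A. Pelecanos, J. Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686.
- [DMR18] L. Devroye, A. Mehrabian, T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
- [GJ95] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning 18, 1995.
- [JHL26] F. G. Jeronimo, Q. Huang, L. Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345.
- [Kat61] T. Kato. Fractional powers of dissipative operators. J. Math. Soc. Japan 13, 1961.
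- [Mel26] F. A. Mele. Advances in quantum learning theory with bosonic systems. arXiv:2605.08082.
- [MMB+25] F. A. Mele, A. A. Mele, L. Bittel, et al. Learning quantum states of continuous-variable systems. Nature Physics 21, 2025.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [Pic11] P. Pickl. A simple derivation of mean field limits for quantum systems. Lett. Math. Phys. 97, 2011.
- [Rub26] R. Rubin. Sample complexity of learning fermionic and bosonic Gaussian states with single-copy and entangled measurements. arXiv:2611.13428.
- [Ser17] A. Serafini. *Quantum Continuous Variables*. CRC Press, 2017.
- [War68] H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS 133, 1968.
- [Yat85] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann. Statist. 13, 1985.

## A Useful Facts

The first fact is an instance of the good behaviour of operator powers below $1/2$, which goes back to Kato [Kat61]. It is the reason that Algorithm 1 uses $Z_\theta^{-1/2}$ rather than $Z_\theta^{-1}$.

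**Proposition A.1.** *Let $P,Q$ be bounded positive operators with bounded inverses. If $e^{-\lambda}Q\preceq P\preceq e^\lambda Q$ with $0\le\lambda\le1$, then $\|P^{-1/4}Q^{1/4}-I\|\le\lambda$.*

*Proof.* Let $X=P^{-1/2}(Q-P)Q^{-1/2}=P^{-1/2}Q^{1/2}(I-Q^{-1/2}PQ^{-1/2})$. Then $\|X\|\le e^{\lambda/2}(e^\lambda-1)\le3\lambda$. From $x^{-1/4}=\frac1{\pi\sqrt2}\int_0^\infty s^{-1/4}(x+s)^{-1}ds$ and the resolvent identity,
$$P^{-1/4}Q^{1/4}-I=\frac1{\pi\sqrt2}\int_0^\infty\frac{P^{1/2}}{P+s}\;X\;\frac{s^{-1/4}Q^{3/4}}{Q+s}\,ds.$$
For every $x>0$,
$$\int_0^\infty\frac{x}{(x+s)^2}\,ds=1,\qquad\int_0^\infty\frac{s^{-1/2}x^{3/2}}{(x+s)^2}\,ds=\frac\pi2.$$
Pair the operator identity with two unit vectors, and apply Cauchy–Schwarz and the spectral theorem. The norm is at most $3\lambda\sqrt{\pi/2}/(\pi\sqrt2)\le\lambda$. ∎

The second fact is the bound of Barnum and Knill [BK02] for the pretty good measurement. We repeat their argument because we need a worst-case form for infinite families.

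**Proposition A.2.** *Let $\{\omega_z\}$ be countably many states with $\sum_{z'\ne z}F(\omega_z,\omega_{z'})\le\beta$ for every $z$. Then there are effects with $\sum_zE_z\preceq I$ and $\operatorname{Tr}E_z\omega_z\ge1-\beta$ for every $z$.*

*Proof.* Let $Yv=(\sqrt{\omega_z}\,v)_z$, a map into a direct sum. The Gram operator $\mathsf G=YY^\dagger$ has blocks $\sqrt{\omega_z}\sqrt{\omega_{z'}}$, whose norms have row and column sums at most $1+\beta$. Schur's test, applied to finite subfamilies, shows that $Y$ is bounded.

Write the polar decomposition $Y=U|Y|$, so that $\sqrt{\mathsf G}=UY^\dagger$. Let $\Pi_z$ project onto summand $z$, and put $E_z=U^\dagger\Pi_zU$. Then $\sum_zE_z\preceq I$. Since $U$ is isometric on the support of $\omega_z$,
$$1-\operatorname{Tr}E_z\omega_z=\|(I-\Pi_z)U\sqrt{\omega_z}\|_2^2=\|(I-\Pi_z)\sqrt{\mathsf G}\,\Pi_z\|_2^2.$$

Write $\sqrt{\mathsf G}=\begin{pmatrix}X&C^\dagger\\C&X'\end{pmatrix}$ with respect to $\Pi_z$, so that this error is $\|C\|_2^2$. The lower left block of $\mathsf G$ is $CX+X'C$, and its trace norm is at most $\beta$. Take a singular value decomposition $C=\sum_js_j|e_j\rangle\langle g_j|$. Then
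$$\beta\ge\sum_j\langle e_j,(CX+X'C)g_j\rangle=\sum_js_j\big(\langle g_j,Xg_j\rangle+\langle e_j,X'e_j\rangle\big)\ge2\sum_js_j^2.$$
The last step is positivity of $\sqrt{\mathsf G}$ at the vector $(g_j,-e_j)$. ∎

**Proposition A.3** ([War68]; see [GJ95]). *A collection of $p\ge D$ real polynomials of degree at most $q$ in $D$ variables realizes at most $(8eqp/D)^D$ sign patterns in $\{-,0,+\}^p$.*

**Proposition A.4** ([DMR18]). *For $\Sigma,\Sigma'\succ0$, the total variation distance between $\mathcal N(\mu,\Sigma)$ and $\mathcal N(\mu,\Sigma')$ is at least $\frac1{100}\min\{1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\}$.*

## B A Lower Bound for Mixtures

We build a packing of classical mixtures along the lines of [ABH+20] and encode their samples as coherent states.

*Proof of Theorem 1.2.* **The packing.** Let $a=5000\alpha\le1/2$ and $p=N(2N+1)$. A string $x\in\{\pm1\}^{kp}$ fills the upper triangles of $k$ symmetric $2N\times2N$ matrices $X_1,\dots,X_k$. Put
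$$\Sigma_j=I+\frac a{2N}X_j,\qquad g_x=\frac1k\sum_{j=1}^k\mathcal N(jb\,e_1,\Sigma_j),$$
where $b$ is large. Note that $\|\Sigma_j-I\|_F=a$. By the Gilbert–Varshamov bound, there is a code of $M\ge e^{kp/8}$ strings with pairwise Hamming distance at least $kp/4$. In particular, $M\ge2$.

Suppose that two codewords differ in $h_j\le p$ places of block $j$. Then
$$\|\Sigma_j-\Sigma_j'\|_F\ge a\sqrt{h_j}/N\ge\sqrt2\,ah_j/p.$$
Since $\Sigma_j\preceq\frac32I$, Proposition A.4 puts their $j$th components at total variation distance at least $ah_j/(200p)$. The average over $j$ is at least $a/800$. As $b\to\infty$, the distance between the mixtures tends to the average distance between corresponding components. We can therefore fix $b$ so that all pairwise distances are at least $a/1000=5\alpha$.

**The encoding.** Given a sample $y\sim g_x$, prepare the coherent state $G(sy,I/2)$. By (G2), the average state is
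$$\rho_x=\frac1k\sum_jG(sjb\,e_1,\,s^2\Sigma_j+I/2)\in k\text{-mix}(\mathcal G).$$
By (G4), its heterodyne outcome divided by $s$ has law $g_x*\mathcal N(0,I/s^2)$. The code is finite, so we can fix $s$ such that this law is within $\alpha$ of $g_x$ for every codeword.

Thus $n$ samples of $g_x$ yield $\rho_x^{\otimes n}$. If a learner returns a state within $\alpha$ of $\rho_x$, the rescaled heterodyne law of that state is within $2\alpha$ of $g_x$. This identifies $x$.

**Sample complexity.** Let $g_0$ be the mixture with all $\Sigma_j=I$. By convexity of relative entropy, and since $t-\ln(1+t)\le t^2$ for $|t|\le1/2$, we have $\mathrm{KL}(g_x\|g_0)\le a^2/2$. So $n$ samples carry at most $na^2/2$ nats about a uniformly random codeword. By Fano's inequality, identifying it with probability $9/10$ requires at least
$$0.9\ln M-0.33\ge0.4\ln M\ge kp/20$$
nats. Hence $n\ge kp/(10a^2)=\Omega(kN^2/\alpha^2)$. ∎
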